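# Self-sustaining restarts of the Hestenes-Stiefel conjugate gradient method with exact line search near a minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salleh and Alhawarat restart the Hestenes-Stiefel (HS) method whenever $|g_k^Tg_{k-1}|\ge\|g_k\|^2$, a test of Powell's type. We ask when this test fires. We assume exact line searches and a start near a minimizer of a $C^3$ function, where the Hessian is positive definite with $m\ge2$ distinct eigenvalues. Every such run makes $O(\log\log(1/\varepsilon))$ restarts before reaching accuracy $\varepsilon$. For almost every such function, in the sense of prevalence, there is a set of starting points of density one at the minimizer from which the test fires exactly every $m$ steps, forever. Convergence is then $m$-step quadratic, although the method knows nothing about $m$. For every function with a generic third derivative, polynomials included, this pattern holds with density one for any fixed number of cycles. If the eigenvalues are also simple, it holds forever on an open set of positive density. In contrast, for a generic third derivative and at least three variables, HS converges only linearly from a set of density one, and its non-negative truncation HS+ does so from a set of lower density at least one half.

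**Keywords:** conjugate gradient method; Hestenes-Stiefel formula; restart condition; multistep quadratic convergence; prevalence

## 1 Introduction

To minimize a smooth function $f:\mathbb R^n\to\mathbb R$, a conjugate gradient (CG) method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$

where $g_k=\nabla f(x_k)$. Throughout this paper the line search is exact: $\alpha_k$ is the first local minimizer of $f$ along the ray. Then $g_{k+1}^Td_k=0$ and $g_k^Td_k=-\|g_k\|^2$, so the Hestenes-Stiefel [1] and Polak-Ribière-Polyak (PRP) [2] coefficients coincide:

$$\beta_k^{\rm HS}=\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^T(g_k-g_{k-1})}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{2}$$

Gilbert and Nocedal [3] analyzed the global convergence of the truncation $\beta_k^{\rm HS+}=\max\{0,\beta_k^{\rm HS}\}$. Salleh and Alhawarat [4] proposed

$$\beta_k^{\rm ZA}=\begin{cases}\beta_k^{\rm HS},&\text{if }|g_k^Tg_{k-1}|<\nu\|g_k\|^2,\\0,&\text{otherwise,}\end{cases}\tag{3}$$

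with $\nu=1$. The test itself, with $\nu=0.2$, comes from Powell's restart procedure [5]. We allow any fixed $\nu>0$ and call the second case of (3) a *restart*.

Cohen [6] proved that CG converges $n$-step quadratically if it is restarted every $n$ steps. Lenard [7] admitted errors in the line search. Without restarts, Crowder and Wolfe [8] found linear convergence on a quadratic with a wrong initial direction. Powell [9] then showed that, on a quadratic, every downhill initial direction gives either termination or merely linear convergence.

Karimi and Vavasis [10] describe the $n$-step theorem as the best rigorous result on when to restart, and object that its period is tied to the dimension. They also note in [11] that tests of Powell's type are never activated on a quadratic. More recent work gives worst-case linear rates for PRP [12] and local bounds for CG with resets [13]. The directions of restarted CG on quadratics are studied in [14]. We know of no earlier superlinear rate in three or more variables, for an open or positive-density set of starting points, that rests on the test (3) alone.

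## 2 Motivation and the main results

The authors of [4] report that their method restarts rarely, and they attribute the linear rate of competing formulas to the absence of restarts. For $\nu=1$, the rules (3) and HS+ differ only in that (3) also restarts when $g_k^Tg_{k-1}\le-\|g_k\|^2$. This suggests the question: *when does the test fire, and what does its absolute value achieve?*

**Algorithm 1 (ZA method)**

- Step 0. Choose $x_0$, and put $d_0=-g_0$ and $k=0$.
- Step 1. Stop if $g_k=0$. Otherwise find $x_{k+1}$ by exact line search along $d_k$.
- Step 2. Increase $k$ by one, form $d_k$ from (1) and (3), and return to Step 1.

Place the minimizer at $0$, and let $m$ be the number of distinct eigenvalues of the Hessian there. If $\|x_0\|=r$, one expects $\|g_{m-1}\|\asymp r$ and $\|g_m\|\asymp r^2$. Then $g_m^Tg_{m-1}$ should have order $r^3$, far above $\|g_m\|^2$. Thus the nonquadratic part of $f$ should trigger the test at step $m$, and the situation should repeat. This reasoning fails for exceptional directions, and one missed restart may be the last (Lemma 3.6). The difficulty is to control the infinite sequence of restart directions.

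Let $\mathcal R_J$ be the set of $x_0$ for which the restarts up to index $Jm$ occur exactly at $m,2m,\dots,Jm$, and let $\mathcal R_\infty=\bigcap_J\mathcal R_J$. By Lemma 3.2, small starting points in $\mathcal R_\infty$ satisfy

$$\|x_{(j+1)m}\|\le C\|x_{jm}\|^2\qquad\text{for all }j\ge0.\tag{4}$$

The *density* of a set is the limit, as $R\to0$, of the proportion of the ball $\|x\|<R$ that it occupies. A run converges *only linearly* if $\inf_k\|g_{k+1}\|/\|g_k\|>0$. Under Assumption 1 below we prove the following.

- Every run makes $O(\log\log(1/\varepsilon))$ restarts before reaching accuracy $\varepsilon$ (Theorem 3.1).
- If $m=n$ and $n-1$ specified third derivatives are nonzero, $\mathcal R_\infty$ contains an open set of positive density (Theorem 3.2).
- For almost every $C^3$ function, $\mathcal R_\infty$ has density one (Theorem 3.3).
- For a generic third derivative, each $\mathcal R_J$ with $J<\infty$ has density one. If also $n\ge3$, HS converges only linearly with density one, and HS+ with lower density at least $1/2$ (Theorem 3.4).

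## 3 Local convergence properties of the $\beta_k^{\rm ZA}$ method

**Assumption 1**

I. The function $f$ is $C^3$ near $0$, with $f(0)=0$ and $\nabla f(0)=0$. The matrix $A=\nabla^2f(0)$ is positive definite, with distinct eigenvalues $\lambda_1>\dots>\lambda_m$, where $m\ge2$.

II. The line search is exact, and $x_0$ lies in a sufficiently small neighborhood of $0$.

This assumption is in force throughout. We write

$$q(x)=\tfrac12x^TAx,\qquad \varphi=f-q,\qquad\gamma_k=\|g_k\|,\qquad w_k=d_k+g_k=\beta_kd_{k-1},$$

with $\beta_0=0$ and $w_0=0$. Let $H_k$ be the mean Hessian on $[x_k,x_{k+1}]$, so that $g_{k+1}-g_k=\alpha_kH_kd_k$.

The positive constants $c,C$ depend only on $A$, $\nu$ and a local $C^3$ bound for $f$. In Lemma 3.5 and Theorem 3.2 they may depend on $f$ itself. Since $f(x_k)\asymp\|x_k\|^2\asymp\gamma_k^2$ and $f(x_k)$ decreases, we have $\|H_k-A\|\le C\gamma_k$ and $\gamma_{k+1}\le C\gamma_k$.

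### 3.1 The number of restarts

**Lemma 3.1** *For HS, HS+ and ZA we have $\|w_k\|\le C\gamma_k$, $\gamma_k\le\|d_k\|\le C\gamma_k$, $\alpha_k\asymp1$, and $\gamma_{k+j}\le C(1-c)^j\gamma_k$. Moreover, for $k\ge1$,*

$$|d_k^TAw_k|+|g_{k+1}^Tg_k|\le C\gamma_{k-1}\gamma_k\|w_k\|.\tag{5}$$

*Proof* Either $w_k=0$ or $d_k^T(g_k-g_{k-1})=0$. In both cases $d_k^TH_{k-1}w_k=0$, that is, $w_k^TH_{k-1}w_k=g_k^TH_{k-1}w_k$. This bounds $w_k$. As $g_k^Tw_k=0$, the bounds on $d_k$ and on $\alpha_k=\gamma_k^2/d_k^TH_kd_k$ follow. Hence $f(x_k)-f(x_{k+1})\ge c\gamma_k^2\ge c'f(x_k)$, which gives the geometric decay. Finally, (5) follows from

$$d_k^TAw_k=d_k^T(A-H_{k-1})w_k,\qquad g_{k+1}^Tg_k=g_{k+1}^Tw_k=\alpha_kd_k^T(H_k-H_{k-1})w_k.\qquad\square$$

**Theorem 3.1** *If Algorithm 1 restarts at index $k+1$, then $\gamma_{k+1}\le C\gamma_k^{3/2}$. For small $\varepsilon$, at most $\log_{3/2}\log(1/\varepsilon)+C$ restarts occur before $\gamma_k\le\varepsilon$.*

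*Proof* There is no restart at index $1$, because $g_1^Tg_0=0$. For $k\ge1$, (3) gives $|\beta_k|\le(1+\nu)\gamma_k^2/\gamma_{k-1}^2$, so $\|w_k\|\le C\gamma_k^2/\gamma_{k-1}$. By (5), a restart implies $\nu\gamma_{k+1}^2\le C\gamma_k^3$.

Thus, for a suitable constant $C_0$, the decreasing sequence $C_0f(x_k)$ is raised at least to the power $3/2$ at each restart. Its initial value is below $1/e$, and the count follows. □

### 3.2 The error after one cycle

Let $\Pi_i$ be the eigenprojections of $A$, and put

$$\eta(x)=\min_i\frac{\|\Pi_ix\|}{\|x\|}\le2^{-1/2},\qquad U=\{x\ne0:\eta(x)>0\}.$$

Bars denote the quantities of linear CG for $q$ started at $x$, with vectors set to zero after termination. Let $\bar s_k=\bar x_{k+1}-\bar x_k$.

For $x\in U$, termination occurs at step $m$ exactly, and $\bar x_k=R_k(A)x$ with $\deg R_k=k$ and $R_k(0)=1$. In particular $R_m(\lambda)=\prod_i(1-\lambda/\lambda_i)$. For $k<m$, Lagrange interpolation gives $\max_i|R_k(\lambda_i)|\ge c$, so

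$$\bar\gamma_k\ge c\,\eta(x)\|x\|\qquad(k<m).\tag{6}$$

The polynomial $R_m(\lambda)/(\lambda-\lambda_i)$ takes the value $R_m'(\lambda_i)\Pi_i$ at $A$, and it has the same leading term as $-\bar\alpha_{m-1}R_{m-1}$. Orthogonality therefore gives

$$R_m'(\lambda_i)\,\bar g_{m-1}^T\Pi_i\bar g_0=-\bar\alpha_{m-1}\bar\gamma_{m-1}^2.\tag{7}$$

In particular $\Pi_i\bar g_{m-1}\ne0$ for all $i$. We also have $A\bar d_{m-1}=-\bar g_{m-1}/\bar\alpha_{m-1}$.

Now run (1) and (2) with prescribed gradient errors $e=(e_0,\dots,e_m)$:

$$g_k=Ax_k+e_k,\qquad\alpha_k=-\frac{(Ax_k+e_{k+1})^Td_k}{d_k^TAd_k}.\tag{8}$$

The output $x_m=X(x_0,e)$ is rational and homogeneous of degree one. It is regular near $(x,0)$ for $x\in U$, and $X(\cdot,0)=0$. The true HS run satisfies (8) with $e_k=\nabla\varphi(x_k)$. Define

$$L_k(x)=\frac{\partial X}{\partial e_k}(x,0),\qquad\Phi_\varphi(x)=\sum_{k<m}L_k(x)\nabla\varphi(\bar x_k),\qquad h_\varphi(x)=\bar g_{m-1}^TA\Phi_\varphi(x).$$

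Both $\Phi_\varphi$ and $h_\varphi$ are linear in $\varphi$. For a cubic form $P$, the functions $\Phi_P$ and $h_P$ are rational and homogeneous of degrees $2$ and $3$. In particular, $h_P$ is odd.

Part (i) of the next lemma is Cohen's estimate [6], with $m$ in place of $n$.

**Lemma 3.2** *Fix $K\ge1$, on which the constants may depend. Let $r=\|x\|$ be small, and run HS from a point $x_0$ with $\|x_0-x\|\le Kr^2$.*

(i) *For $k\le m$, the vectors $x_k-\bar x_k$, $g_k-\bar g_k$ and $d_k-\bar d_k$ have norm at most $Cr^2$. In particular $\|x_m\|\le Cr^2$.*

(ii) *There is $N\ge6$ such that, if $\eta=\eta(x)>0$ and $r\le\eta^N$, then HS, HS+ and ZA agree up to $x_m$, with no restart at indices $1,\dots,m-1$, and*

$$\|x_m-\Phi_\varphi(x)\|\le\eta^{-N}r^3,\qquad|g_m^Tg_{m-1}-h_\varphi(x)|\le\eta^{-N}r^4.\tag{9}$$

*Proof* (i) Define $\Gamma_H(g,d)=(g_+,d_+)$ by

$$g_+=g-\frac{g^Td}{d^THd}Hd,\qquad d_+=-g_++\frac{g_+^THd}{d^THd}d,\qquad\Gamma_H(0,0)=0.$$

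This map is homogeneous of degree one and smooth for $d\neq0$. Hence it is Lipschitz on the cone $\|g\|\le\|d\|$. An HS step applies $\Gamma_{H_k}$, and replacing $H_k$ by $A$ changes its result by $O(r^2)$. Induction bounds the differences of gradients and directions. Then use $x_k=A^{-1}g_k+O(r^2)$.

(ii) Since $\eta\le2^{-1/2}$, constants can be absorbed into powers of $\eta$. For $1\le k<m$, part (i) and (6) give $|g_k^Tg_{k-1}|\le Cr^3$ and $\gamma_k\ge c\eta r$. So $|g_k^Tg_{k-1}|<\min\{1,\nu\}\gamma_k^2$, and the three methods agree.

For $\|x\|=1$, all denominators in the computation of $X(x,0)$ are at least $c\eta^2$. Induction over its finitely many operations gives $N_0$ such that $X$ and its first two derivatives are bounded by $\eta^{-N_0}$ within distance $\eta^{N_0}$ of $(x,0)$. Rescale and apply Taylor's formula, using $X(\cdot,0)=0$, $\|e_k\|\le Cr^2$ and $e_k=\nabla\varphi(\bar x_k)+O(r^3)$. This proves the first bound in (9). The second follows from $g_m=Ax_m+O(r^4)$ and part (i). □

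The next lemma computes the first-order error. The recurrences in its proof are CG analogues of those used by Paige [15] for the loss of orthogonality in the Lanczos process.

**Lemma 3.3** *Let $x\in U$ and $\Phi=\sum_{k<m}L_k(x)e_k$. Put $e_m=0$ and*

$$\sigma_{kj}=\bar s_j^T(e_{k+1}-e_k)-\bar s_k^T(e_{j+1}-e_j).$$

*Let $v_i$ be a unit vector parallel to $\Pi_ix$, and put $\xi_i=v_i^Tx$ and $p_k=v_i^T\bar d_k/\bar\gamma_k^2$. Then $v_i^T\Phi=\lambda_iR_m'(\lambda_i)\,\xi_iS_i$, where*

$$S_i=\lambda_i\sum_{0\le j<k<m}\sigma_{kj}p_jp_k+\sum_{k=1}^{m-2}\frac{\bar\beta_k\sigma_{k,k-1}}{\bar\alpha_{k-1}}\,p_k\,\frac{v_i^T\bar g_{k+1}}{\bar\gamma_{k+1}^2}.\tag{10}$$

*Moreover,*

$$\sum_iS_i=0,\qquad\bar d_{m-1}^TA\Phi=0,\qquad\bar g_{m-1}^TA\Phi=\frac{\bar\beta_{m-1}\sigma_{m-1,m-2}}{\bar\alpha_{m-2}}.\tag{11}$$

*Proof* Run (8) from $x$ with errors $\varepsilon e_k$, and put $y_j=g_{j+1}-g_j$. For $j<k$, both $g_k^Td_j$ and $d_k^Ty_j$ vanish at $\varepsilon=0$. Call their derivatives there $\omega_{kj}$ and $\theta_{kj}$. The line search and the conjugacy condition give $\omega_{k,k-1}=\theta_{k,k-1}=0$.

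We drop the bars on scalar coefficients and write $v=v_i$, $\lambda=\lambda_i$. From $y_k=\alpha_kAd_k+\varepsilon(e_{k+1}-e_k)$ and $y_j=-d_{j+1}+(1+\beta_{j+1})d_j-\beta_jd_{j-1}$, we obtain

$$\begin{aligned}\alpha_j(\omega_{k+1,j}-\omega_{kj})&=\alpha_k\theta_{kj}+\sigma_{kj}&&(j<k),\\ \theta_{kj}&=\beta_k\theta_{k-1,j}+\omega_{k,j+1}-(1+\beta_{j+1})\omega_{kj}+\beta_j\omega_{k,j-1}&&(j\le k-2),\\ \lambda\alpha_jp_j&=-\beta_{j+1}p_{j+1}+(1+\beta_{j+1})p_j-p_{j-1}&&(j\le m-2),\end{aligned}$$

where $p_{-1}=0$. In particular $\omega_{k+1,k-1}=\sigma_{k,k-1}/\alpha_{k-1}$.

Put $Z_k=\sum_{j<k}\alpha_jp_j\omega_{kj}$ and $Y_k=\sum_{j<k}p_j\theta_{kj}$. For $1\le k<m$, summation gives

$$Z_{k+1}=Z_k+\alpha_kY_k+\sum_{j<k}p_j\sigma_{kj},\qquad Y_k=\beta_kY_{k-1}-\lambda Z_k-\beta_{k-1}p_{k-1}\omega_{k,k-2},$$

where the last term is absent for $k=1$. The numbers $\zeta_k=v^T\bar x_k$ satisfy

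$$\zeta_{k+1}=\zeta_k+\alpha_k\gamma_k^2p_k,\qquad p_k=p_{k-1}-\lambda\zeta_k/\gamma_k^2.$$

Hence $V_k=Z_{k+1}p_k-Y_k\zeta_{k+1}/\gamma_k^2$ satisfies $V_0=0$ and

$$V_k-V_{k-1}=p_k\sum_{j<k}p_j\sigma_{kj}+\beta_{k-1}p_{k-1}\omega_{k,k-2}\,\zeta_k/\gamma_k^2.$$

Since $\zeta_m=0$, summing gives $\lambda p_{m-1}Z_m=S_i$.

Now $v=\lambda\sum_j\alpha_jp_j\bar d_j$ and $\omega_{mj}=\bar d_j^TA\Phi$, so $Z_m=v^T\Phi$. By (7), $1/p_{m-1}=\lambda^2\xi_iR_m'(\lambda)$. This proves (10).

The second identity in (11) is $\omega_{m,m-1}=0$. It implies the first, since $\sum_iS_i=\bar d_{m-1}^TA\Phi/\gamma_{m-1}^2$. The third follows from $\bar g_{m-1}=-\bar d_{m-1}+\beta_{m-1}\bar d_{m-2}$ and the value of $\omega_{m,m-2}$. □

Fix a Euclidean norm on the space of cubic forms. The exponent $2$ in the next lemma is essential for Theorem 3.3.

**Lemma 3.4** *Let $x\in U$, $r=\|x\|$ and $\eta=\eta(x)$. On cubic forms, the functionals $P\mapsto v_i^T\Phi_P(x)$ have norm at least $c\eta^2r^2$, and $P\mapsto h_P(x)$ has norm at least $c\eta^4r^3$. The map $P\mapsto A\Phi_P(x)$ has range $\bar d_{m-1}^{\perp}$.*

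*Proof* The linear forms $a_k(y)=\bar g_k^TAy/\bar\gamma_k^2$, $k<m$, satisfy $a_k(\bar x_j)=\delta_{kj}$. For any vector $e$, the cubic form

$$P(y)=a_k(y)^2\Bigl(e^Ty-\tfrac23(e^T\bar x_k)\,a_k(y)\Bigr)$$

has gradient $e$ at $\bar x_k$ and gradient $0$ at the other $\bar x_j$. Thus $\Phi_P(x)=L_ke$, and $\|P\|\le C\|e\|/\bar\gamma_k^2$.

Take $k=0$ and $e=\bar g_{m-1}$. The only nonzero $\sigma_{kj}$ with $j<k$ is $\sigma_{m-1,0}=-\bar\alpha_{m-1}\bar\gamma_{m-1}^2$. Lemma 3.3 gives

$$v_i^T\Phi_P(x)=\bar\alpha_{m-1}\bar\gamma_{m-1}^2\lambda_i\xi_i/\bar\gamma_0^2.$$

So the first norm is at least $c\bar\gamma_{m-1}|\xi_i|\ge c\eta^2r^2$.

Next take $k=m-1$. The error $\varepsilon A\bar d_{m-2}$ shifts $x_{m-1}$ by $-\varepsilon\bar d_{m-2}$ and leaves $g_{m-1}$, $d_{m-1}$ and $\alpha_{m-1}$ unchanged. An error orthogonal to $\bar d_{m-2}$ leaves $x_{m-1}$ unchanged. Therefore

$$L_{m-1}A\bar d_{m-2}=-\bar d_{m-2},\qquad L_{m-1}e\in-\bar\alpha_{m-1}e+\operatorname{span}\{\bar d_{m-2},\bar d_{m-1}\}\quad(e\perp\bar d_{m-2}).\tag{12}$$

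For $e=A\bar d_{m-2}$ we get $h_P(x)=-\bar\gamma_{m-1}^2/\bar\alpha_{m-2}$. So the second norm is at least $c\bar\gamma_{m-1}^4/\bar\gamma_{m-2}\ge c\eta^4r^3$.

By (12), the range of $L_{m-1}$ together with $\bar d_{m-1}$ spans $\mathbb R^n$. With (11), this proves the last claim. □

When $m=n$, we use the coordinates $\xi_i$ in a fixed orthonormal eigenbasis $v_1,\dots,v_n$. Put $t_i=|\xi_i|$ and $\tau_i=t_{i+1}/t_i$, and define

$$\mathcal K_\delta=\{x\in U:\ \|x\|<\delta,\ \ \tau_1<\delta,\ \ \tau_2<\delta,\ \ \tau_{i+1}<\delta\tau_i\ \ (2\le i\le n-2)\}.$$

Conditions involving indices that do not exist are omitted, here and below. We shall use the hypothesis

$$m=n\quad\text{and}\quad D^3f(0)[v_k,v_k,v_{k+1}]\ne0\quad(1\le k<n).\tag{13}$$

**Lemma 3.5** *Suppose that (13) holds. There are nonzero constants $c_i$ with $|c_1|>|c_2|>|c_3|$ such that, uniformly on $\mathcal K_\delta$ as $\delta\to0$,*

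$$v_i^T\Phi_\varphi(x)\sim c_i\,\xi_i\,\xi_{\max\{2,i-1\}},\qquad|h_\varphi(x)|\asymp t_n^3.$$

*Proof* Write $\bar d_k=-\tilde R_k(A)Ax$, where $\tilde R_k=R_k+\bar\beta_k\tilde R_{k-1}$. These polynomials have bounded coefficients. Test the orthogonality of $\bar g_k$, and the conjugacy of $\bar d_k$, against the Lagrange polynomials for $\lambda_1,\dots,\lambda_k$. This shows that $R_k(\lambda_i)$ and $\tilde R_k(\lambda_i)$ are $O(t_{k+1}^2/t_i^2)$ for $i\le k<n$.

It follows that $R_k\to\prod_{j\le k}(1-\lambda/\lambda_j)$ and $\bar\gamma_k\asymp t_{k+1}$. Hence $\bar\beta_k\to0$, the polynomial $\tilde R_k$ has the same limit, and $\bar\alpha_k\to1/\lambda_{k+1}$. The $i$th coordinates of $\bar g_k$ and $\bar d_k$ are $O(\min\{t_i,t_{k+1}^2/t_i\})$.

For $e_k=\nabla\varphi(\bar x_k)$ we have $\sigma_{kj}=\bar s_j^T(\bar H_k-\bar H_j)\bar s_k$, where $\bar H_k$ is the mean Hessian of $f$ on $[\bar x_k,\bar x_{k+1}]$. Thus $\sigma_{kj}=O(t_{j+1}^2t_{k+1})$ for $j<k$, and

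$$\sigma_{k,k-1}=\tfrac12D^3f(0)[\bar s_{k-1},\bar s_k,\bar s_{k-1}+\bar s_k]+o(t_k^2t_{k+1}).$$

By (13), this is asymptotic to a nonzero constant times $\xi_k^2\xi_{k+1}$. The estimate of $h_\varphi$ now follows from (11). Also, $b_k=\lambda_k\lambda_{k+1}\sigma_{k,k-1}/\bar\gamma_{k-1}^2$ is asymptotic to a nonzero constant times $\xi_{k+1}$.

The terms of (10) obey the following bounds.

- Each term of the first sum is $O(\min\{t_i,t_{k+1}\})$.
- In the second sum, a term with $k\ge i-1$ is $O(t_{k+1}^3/t_i^2)$.
- In the second sum, a term with $k<i-2$ is $O(t_{k+1}t_i^2/t_{k+2}^2)=O(t_{i-1}\tau_{i-1}^2/\tau_{k+1})=o(t_{i-1})$.

For $i\ge3$, the term $k=i-2$ of the second sum therefore dominates. For $i=1$, the term $(k,j)=(1,0)$ of the first sum dominates, and we evaluate it using $\bar d_0^TA\bar d_1=0$. The results are

$$S_1\sim-\frac{b_1}{\lambda_1-\lambda_2},\qquad S_i\sim-\frac{b_{i-2}}{\lambda_{i-1}-\lambda_i}\quad(i\ge3).$$

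Since $\sum_iS_i=0$, we get

$$S_2\sim b_1\Bigl(\frac1{\lambda_1-\lambda_2}+\frac1{\lambda_2-\lambda_3}\Bigr),$$

without the second fraction if $n=2$. Multiplication by $\lambda_iR_n'(\lambda_i)\xi_i$ gives the asserted form. For $i\le\min\{3,n\}$, it shows that $c_i$ is a common nonzero multiple of $\lambda_i\prod_{j\ge4}(\lambda_i-\lambda_j)$. These numbers decrease with $i$. □

### 3.3 Restarts that continue forever

**Theorem 3.2** *Suppose that (13) holds. For small $\delta$, the open set*

$$\mathcal T=\{x\in\mathcal K_\delta:\ \|x\|<\eta(x)^{N+4}\}$$

*has positive density and is contained in $\mathcal R_\infty$. Runs from $\mathcal T$ satisfy (4), and their number of restarts before $\gamma_k\le\varepsilon$ has exact order $\log\log(1/\varepsilon)$.*

*Proof* The set $\mathcal T$ contains all sufficiently small positive multiples of each direction in an open cone, so it has positive density.

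Let $x_0\in\mathcal T$, $r=\|x_0\|$ and $\eta=\eta(x_0)=t_n/r<\delta$. By Lemmas 3.2 and 3.5,

$$|g_n^Tg_{n-1}|\ge(c-\eta)\eta^3r^3,\qquad\gamma_n^2\le Cr^4\le C\eta^{N+4}r^3.$$

So the first restart occurs at index $n$. Each coordinate of $\Phi_\varphi(x_0)$ has modulus at least $c\eta^2r^2$, and the error in (9) is at most $\eta^4r^2$. Hence $x_n$ has the asymptotics of Lemma 3.5. With primes referring to $x_n$,

$$\tau_1'\sim|c_2/c_1|\tau_1,\qquad\tau_2'\sim|c_3/c_2|\tau_2,\qquad\tau_i'\asymp\tau_i\tau_{i-1}\quad(i\ge3).$$

Thus $\tau_1',\tau_2'<\delta$, and $\tau_{i+1}'/\tau_i'\le C\delta^2<\delta$ for $i\ge2$. Furthermore,

$$\eta'\asymp\eta\,\tau_2\cdots\tau_{n-2}\ge c\eta^2/\delta,$$

and therefore $r'\le Cr^2\le C\eta^{2(N+4)}<(\eta')^{N+4}$ for small $\delta$. So $x_n\in\mathcal T$, and induction gives $x_0\in\mathcal R_\infty$.

Finally, $r'\ge c\eta^2r^2\ge r^3$. This gives the lower bound on the number of restarts, and Theorem 3.1 gives the upper bound. □

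To treat nearly all directions, and repeated eigenvalues, we use the notion of "almost every function" of Hunt, Sauer and Yorke [16]. A property is *prevalent* if there is one random perturbation, with compactly supported law, whose addition gives any function the property almost surely.

**Theorem 3.3** *There is a random function $\rho$, whose law has compact support in $C^3$ and whose derivatives of orders $0$ to $3$ vanish at $0$, with the following property. For every $f$ satisfying Assumption 1, almost surely the set $\mathcal R_\infty$ of $f+\rho$ has density one. More precisely, for some $a>0$, its complement occupies a proportion $O(R^a)$ of the ball of radius $R$.*

*Proof* **Step 1: the perturbation.** Put $\Lambda(x)=10\log\log(1/\|x\|)$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Let $P_1,P_2,\dots$ be independent and uniformly distributed in the unit ball of cubic forms. Define

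$$\rho(x)=\sum_{\ell\ge1}\ell^{-1}\chi(\Lambda(x)-\ell)\,P_\ell(x)\qquad(0<\|x\|<1),$$

and $\rho=0$ elsewhere. Since $\|D^k\Lambda\|\le C\|x\|^{-k}$ on the supports, the $\ell$th term has $C^3$ norm $O(1/\ell)$. At most five supports overlap. So the series converges in $C^3$, uniformly in $(P_\ell)$, and $\rho$ has the stated properties.

From now on $\varphi=f+\rho-q$. All constants are uniform in $\rho$.

**Step 2: approximate restart points.** Fix a small $x_0$, and run HS with a forced restart every $m$ steps. Put $z_0=x_0$. For $j\ge1$, let $z_j$ minimize $q$ on the line $x_{jm-1}+\mathbb Rd_{jm-1}$, and write $r_j=\|z_j\|$. The point $x_{jm}$ lies on this line, and $(Ax_{jm}+\nabla\varphi(x_{jm}))^Td_{jm-1}=0$. Hence $\|x_{jm}-z_j\|\le Kr_j^2$ for a constant $K$.

Take $N$ from Lemma 3.2 for this $K$, and put

$$\kappa=\frac1{4N},\qquad M=r_0^{-\kappa/2},\qquad\psi(r)=Mr^\kappa\log(1/r).$$

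Let $\mathcal E_j$ be the event that $z_i\neq0$ and $\eta(z_i)\ge\psi(r_i)$ for all $i\le j$. The deterministic condition $\mathcal E_0$ fails only on a proportion $O(r_0^{\kappa/3})$ of the sphere of radius $r_0$. Assume that it holds.

On $\mathcal E_j$ we have $\eta(z_j)^{-N}\le r_j^{-1/4}$, so Lemma 3.2 applies with $x=z_j$. It gives $r_{j+1}\le Cr_j^2$ and $z_{j+1}=\Phi_\varphi(z_j)+O(r_j^{11/4})$. Since $r\psi(r)$ increases for small $r$,

$$r_{j+1}\psi(r_{j+1})\le\Delta_j:=C_1Mr_j^{2+2\kappa}\log(1/r_j)$$

for a constant $C_1$. Let $\mathcal B_j$ be the event that $\mathcal E_j$ holds and

$$\min_i|v_i^T\Phi_\varphi(z_j)|\le2\Delta_j\quad\text{or}\quad|h_\varphi(z_j)|\le r_j^{7/2},$$

where $v_i=\Pi_iz_j/\|\Pi_iz_j\|$.

On $\mathcal E_j\setminus\mathcal B_j$, we have $\|\Pi_iz_{j+1}\|\ge\Delta_j$ for all $i$, so $\mathcal E_{j+1}$ holds. Also, with $k=(j+1)m$, (9) gives $|g_k^Tg_{k-1}|\ge r_j^{7/2}-r_j^{15/4}\ge\nu\gamma_k^2$. Consequently, if no $\mathcal B_j$ occurs, the forced run is the ZA run and $x_0\in\mathcal R_\infty$.

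**Step 3: independence.** Suppose that $\mathcal E_j$ holds and that $\ell$ is the integer nearest to $\Lambda(z_j)$, with ties rounded up. For $i\le j$ and $k<m$, the points $\bar x_k(z_i)$ and $x_{im+k}$ have norms between $cr_i^{1+\kappa}$ and $Cr_i$. Since $10\log(1+\kappa)<0.41$, their $\Lambda$-values differ from $\Lambda(z_i)$ by less than $1/2$. Since $10\log2>6.9$, we also have $\Lambda(z_{i+1})\ge\Lambda(z_i)+6$ for $i<j$.

Thus $x_0,\dots,x_{jm-1}$ all have $\Lambda\le\ell-5$. Changing $P_\ell$ does not change the gradient at these points. An exact step is the unique stationary point on its line near $0$, so these iterates, their search directions and $z_0,\dots,z_j$ are unchanged too. The event under consideration, and $z_j$ on that event, therefore do not depend on $P_\ell$.

On the other hand, $\chi(\Lambda-\ell)=1$ near each $\bar x_k(z_j)$ with $k<m$. So $\Phi_\varphi(z_j)$ equals $\ell^{-1}\Phi_{P_\ell}(z_j)$ plus a vector that does not depend on $P_\ell$.

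**Step 4: probabilities.** A linear functional of $P_\ell$ with norm $b$ falls in a given interval of length $\Delta$ with probability at most $C\Delta/b$. Condition on all the other forms and apply Lemma 3.4. On the event of Step 3, the conditional probability of $\mathcal B_j$ is at most

$$C\ell\Bigl(\frac{\Delta_j}{\psi(r_j)^2r_j^2}+\frac{r_j^{7/2}}{\psi(r_j)^4r_j^3}\Bigr)\le\frac{C\ell}{M\log(1/r_j)}\le\frac CM\Bigl(\frac23\Bigr)^{j/2}.$$

Here we used $\ell\le C\log\log(1/r_j)$ and $\log(1/r_j)\ge(3/2)^j$. The events of Step 3 for different $\ell$ partition $\mathcal E_j$. Summing over $j$, we find that $x_0\notin\mathcal R_\infty$ with probability at most $C/M=Cr_0^{\kappa/2}$.

By Fubini's theorem, the expected exceptional proportion of the ball of radius $R$ is $O(R^{\kappa/3})$. Markov's inequality and the Borel-Cantelli lemma, applied to dyadic radii, give the theorem with $a=\kappa/4$. □

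### 3.4 Generic third derivatives and the comparison with HS and HS+

The following lemma is a nonquadratic counterpart of Powell's linear lower bound [9]. It uses the quantity

$$W_k=\frac{g_{k+1}^TAw_k}{\alpha_k\gamma_k^2},$$

which is nearly conserved.

**Lemma 3.6** *There is $c>0$ with the following property for HS, HS+ and ZA. Suppose that $k\ge1$, $0<\omega\le1$, $|W_k|\ge\omega$ and $\gamma_{k-1}\le c\omega^3$. Then no restart or truncation occurs after index $k$, and $\gamma_{j+1}\ge c\omega\gamma_j$ for all $j\ge k$.*

*Proof* By Lemma 3.1, $|W_j|\le C\gamma_{j+1}/\gamma_j\le C'$. Suppose that $j\ge k$ and $|W_j|\ge\omega/2$. Then $\gamma_{j+1}\ge\omega\gamma_j/(2C)$, and (5) gives $|g_{j+1}^Tg_j|/\gamma_{j+1}^2=O(\gamma_{j-1}/\omega^2)$. For small $c$ there is thus no restart or truncation at $j+1$, and

$$\beta_{j+1}=\frac{\gamma_{j+1}^2}{\gamma_j^2}\bigl(1+O(\gamma_{j-1}/\omega^2)\bigr).$$

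Write $\approx$ for equality up to $O(\gamma_{j-1}\gamma_j^2)$. Using (5) at $j$ and $j+1$, and $d_{j+1}^TH_jd_j=0$, we obtain

$$\begin{aligned}\alpha_jg_{j+2}^TAd_j&\approx g_{j+2}^T(g_{j+1}-g_j)\approx-(g_{j+2}-g_{j+1})^Tg_j\approx-\alpha_{j+1}d_{j+1}^TA(w_j-d_j)\\&\approx-\alpha_{j+1}d_{j+1}^TAw_j\approx\alpha_{j+1}g_{j+1}^TAw_j.\end{aligned}$$

Since $w_{j+1}=\beta_{j+1}d_j$, it follows that $|W_{j+1}-W_j|\le C\gamma_{j-1}/\omega^2$. By Lemma 3.1, these increments sum to at most $C\gamma_{k-1}/\omega^2\le\omega/2$. This closes the induction. □

For $x\in U$, abbreviate $\bar g_{m-1},\bar d_{m-1},\bar\alpha_{m-1}$ to $\bar g,\bar d,\bar\alpha$, and define

$$B=A-\frac{\bar g\bar g^T}{\bar\alpha\|\bar g\|^2},\qquad\Omega_x(z)=(z^T\bar g)\bigl[(z^TBz)(z^T\bar g)-\|z\|^2z^TB\bar g\bigr].$$

Note that $B\bar d=0$.

**Lemma 3.7** *There is a proper algebraic subset $\mathcal Z$ of the cubic forms, depending only on $A$, such that for $P\notin\mathcal Z$ neither $h_P$ nor $\det D\Phi_P$ vanishes identically. If $n\ge3$, the same holds for $x\mapsto\Omega_x(A\Phi_P(x))$.*

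*Proof* Each expression is rational in $x$ and polynomial in $P$, with denominator independent of $P$. So it suffices to find one suitable $P$ for each. For $h_P$, use Lemma 3.4.

*The Jacobian when $m=n$.* Take $P$ such that $q+P$ satisfies (13). Put $\xi_i=s^{\kappa_i}$, where the $\kappa_i$ are positive and rationally independent, and their successive differences are positive and increasing. As $s\to0^+$, Lemma 3.5 shows that the components of $\Phi_P$ have orders

$$\kappa_1+\kappa_2,\quad2\kappa_2,\quad\kappa_2+\kappa_3,\quad\dots,\quad\kappa_{n-1}+\kappa_n$$

in $s$; for $n=2$ only the first two occur. These orders are rationally independent, so distinct monomials in the components have distinct orders. The components are therefore algebraically independent, and their Jacobian is not identically zero.

*The Jacobian when $m<n$.* Take an orthonormal eigenbasis in which $v_1,\dots,v_m$ belong to distinct eigenvalues, and let $E$ be their span. By the previous case, there are a form $P_0(\xi_1,\dots,\xi_m)$ and a point $x\in U\cap E$ at which $\Phi_{P_0}|_E$ has a nonsingular Jacobian. With the linear form $a_{m-1}$ attached to this $x$ in Lemma 3.4, put

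$$P=P_0+\mu Q,\qquad Q=a_{m-1}\sum_{i>m}\xi_i^2.$$

The map $\Phi_P$ commutes with each reflection $\xi_i\mapsto-\xi_i$, $i>m$. So $D\Phi_P(x)$ consists of an $E$-block and $n-m$ diagonal entries. The $E$-block does not depend on $\mu$, since $\nabla Q=0$ on $E$.

Let $i>m$ and $Av_i=\lambda v_i$. The same symmetry gives $\partial_i\bar x_k=R_k(\lambda)v_i$, and we have $\nabla^2Q(\bar x_k)v_i=2a_{m-1}(\bar x_k)v_i$. By (12) and (7), the $i$th diagonal entry is affine in $\mu$ with slope

$$2R_{m-1}(\lambda)\,v_i^TL_{m-1}v_i=-2\bar\alpha R_{m-1}(\lambda)\ne0.$$

All but finitely many $\mu$ therefore give a nonsingular Jacobian.

*The function $\Omega$.* Let $n\ge3$. By Lemma 3.4, it suffices to show that $\Omega_x$ does not vanish identically on $\bar d^\perp$. By (7), $\bar g$ is not an eigenvector. So it is not parallel to $\bar d$, and $z^T\bar g$ is a nonzero form on $\bar d^\perp$.

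Suppose that the bracket vanishes identically there. As $\dim\bar d^\perp\ge2$, the polynomial $\|z\|^2$ is irreducible over $\mathbb R$, so it divides $z^TBz$. Thus $B=b(I-\bar d\bar d^T/\|\bar d\|^2)$ for some $b$, and

$$A-bI=\frac{\bar g\bar g^T}{\bar\alpha\|\bar g\|^2}-b\,\frac{\bar d\bar d^T}{\|\bar d\|^2}.$$

The kernel of this matrix is nonzero, because $n\ge3$. It is orthogonal to $\bar g$, because $\bar g$ and $\bar d$ are independent. So $\bar g$ is orthogonal to an eigenspace of $A$, which contradicts (7). □

**Theorem 3.4** *Suppose that the cubic Taylor term $P$ of $f$ does not belong to $\mathcal Z$.*

(i) *For every finite $J$, the set $\mathcal R_J$ has density one.*

(ii) *If $n\ge3$, then HS converges only linearly from a set of starting points of density one, and HS+ does so from a set of lower density at least $1/2$.*

*Proof* By dominated convergence, it suffices to consider $x_0=tu$ for almost every unit vector $u$ and all sufficiently small $t>0$. When $\eta(x)$ is bounded below, $\Phi_\varphi(x)=\Phi_P(x)+o(\|x\|^2)$.

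(i) The Jacobian of $\Phi_P$ is nonzero almost everywhere, so preimages of null sets are null. Hence, for almost every $u$, all iterates $u_j=\Phi_P^j(u)$ lie in $U$ and satisfy $h_P(u_j)\ne0$. By homogeneity, this also holds almost everywhere on the sphere.

Suppose that a cycle starts at $x_{jm}=t^{2^j}(u_j+o(1))$. Lemma 3.2 excludes restarts inside the cycle and gives, for $k=(j+1)m$,

$$x_k=t^{2^{j+1}}(u_{j+1}+o(1)),\qquad g_k^Tg_{k-1}=t^{3\cdot2^j}(h_P(u_j)+o(1)).$$

Since $\gamma_k^2=O(t^{4\cdot2^j})$, the test fires at $k$ for small $t$. Induction on $j<J$ proves (i).

(ii) Put $z=A\Phi_P(u)$ and $h=z^T\bar g$, with barred quantities taken at $u$. For almost every $u$ we have $\Omega_u(z)\ne0$, and so $h\ne0$. For HS, Lemma 3.2 gives

$$\frac{g_m}{t^2}\to z,\qquad\frac{\beta_m}t\to-\frac h{\|\bar g\|^2},\qquad\frac{Aw_m}{t^2}\to\frac{h\bar g}{\bar\alpha\|\bar g\|^2},\qquad\frac{Ad_m}{t^2}\to-Bz.$$

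As $B\bar d=0$, it follows that $1/\alpha_m\to z^TBz/\|z\|^2$. Therefore

$$W_m=\frac{(g_m/\alpha_m+H_md_m)^TAw_m}{\gamma_m^2}\longrightarrow\frac{\Omega_u(z)}{\bar\alpha\|\bar g\|^2\|z\|^4}\ne0.$$

Since $\gamma_{m-1}\to0$, Lemma 3.6 applies for small $t$, and HS converges only linearly.

If $h<0$, then $\beta_m^{\rm HS}>0$ for small $t$. So HS+ takes the same step as HS, and Lemma 3.6 applies to it too. Since $h=h_P(u)$ is odd in $u$, it is negative on half of the sphere. □

## 4 An example and discussion

The polynomial

$$f(\xi)=\tfrac12(3\xi_1^2+2\xi_2^2+\xi_3^2)+\xi_1^2\xi_2+\xi_2^2\xi_3$$

satisfies (13). From every point of $\mathcal T$, Algorithm 1 restarts exactly at the multiples of $3$. The constants of Lemma 3.5 show that one cycle acts, to leading order, by

$$(\xi_1,\xi_2,\xi_3)\longmapsto-\tfrac2{27}\,\xi_2\,(3\xi_1,\,2\xi_2,\,\xi_3).$$

The directions of the restart points thus follow the power method for $A$.

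Theorem 3.4 explains the absolute value in (3). Near the minimizer, the end of a cycle is signaled by the size of $g_m^Tg_{m-1}$, while its sign is negative for half of the starting directions. HS+ reacts only to the positive sign. Since $\rho$ does not change the cubic term, Theorems 3.3 and 3.4 apply together to $f+\rho$ whenever $P\notin\mathcal Z$.

The test can also do better than the classical period $n$. Suppose that $n\ge2m$ and $P\notin\mathcal Z$, and let $x_0=tu$. For almost every $u$, the proof of Theorem 3.4 shows that, as $t\to0^+$, HS restarted every $n$ steps has $\|x_n\|\asymp t^2$. Algorithm 1 has $\|x_n\|=O(t^{2^{\lfloor n/m\rfloor}})$.

Three restrictions should be kept in mind.

- The line search is exact. Near the minimizer this is an admissible strong Wolfe-Powell step when the decrease parameter is below $1/2$, but we claim nothing for arbitrary Wolfe-Powell steps.
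- The results require a start, or a restart, near the minimizer. A run arriving from far away may satisfy the hypothesis of Lemma 3.6 and never restart again.
- The perturbation in Theorem 3.3 is only guaranteed to be $C^3$ at $0$. For generic polynomials we have proved density one for every finite number of cycles and, for simple eigenvalues, positive lower density for infinitely many. Whether $\mathcal R_\infty$ has density one for a generic polynomial remains open.

## 5 Conclusion

With exact line searches near a nondegenerate minimizer, the test (3) fires only $O(\log\log(1/\varepsilon))$ times before accuracy $\varepsilon$ is reached. For almost every $C^3$ objective with $m\ge2$ distinct Hessian eigenvalues, and for starting points in a set of density one, it fires exactly every $m$ steps and yields $m$-step quadratic convergence. For a generic third derivative in three or more variables, neither HS nor HS+ has this convergence rate on a set of density one.
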